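# ONE ELIMINATION SUFFICES: A SHORT PROOF FOR THE FEW-STEP LOG-WEIGHT CERTIFICATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a flow model serves as an importance-sampling proposal, its log weights depend on the number of solver steps. Anonymous (2027) builds an error bar for this dependence from three short solves, and proves that it is sound below an explicit step size and asymptotically tight. That proof inverts a linear system and carries the remainder through the explicit solution. We give a shorter proof of the whole theorem, with the same hypotheses and constants, that never computes the solution. The fitting errors satisfy three linear inequalities. One Richardson elimination reduces these to two inequalities in the only two errors that matter, and all four claims follow by the triangle inequality. The same two inequalities also give the optimal soundness threshold, which for Euler steps exceeds the original by a factor of $47/35$.

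## 1 INTRODUCTION

Flow models are used as proposals for sampling unnormalized targets, with importance weights correcting the mismatch (Noé et al., 2019). Computing these weights with few solver steps saves work, but leaves open how far they are from their continuous-time limits. Anonymous (2027), called the *source paper* below, estimates this distance by fitting two error terms $\hat A,\hat B$ to runs with $K$, $2K$ and $4K$ steps. Its main result, Theorem 2, concerns the certificate $|\hat A+\hat B|+|\hat B|$.

Most of the original proof is algebra. It computes a determinant, an inverse matrix, a formula for the error of each fitted term, and a formula for the sum of these errors. It then estimates the results term by term.

We avoid this algebra by substituting the error expansion into the equations that define the fit. The error in $\hat A$ can then be eliminated at once, and the theorem never needs it again.

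The paper makes two contributions:

- **A short proof at full strength.** Lemma 1 bounds the two relevant errors, and Theorem 2 deduces all four original claims for every solver order. No outside result is used.
- **The optimal threshold.** The same argument gives the largest soundness threshold that the hypothesis allows (Proposition 3). This supplement is not needed for Theorem 2.

## 2 Related Work

**The certificate and its original proof.** The certificate, the hypothesis and the statement of Theorem 2 belong to Anonymous (2027), whose App. B is the only earlier proof we know of. We replace its Lemma 1 and its derivation of claims (i) and (ii). The brief passage from those claims to soundness and tightness is in substance the one given there.

**Extrapolation, and what we borrow from it.** Cancelling a known power of the step size between two resolutions is Richardson's idea (Richardson, 1911; Richardson & Gaunt, 1927), and our elimination is an instance of it. The classical analysis writes the extrapolated limit as a weighted sum, with weights read off from a polynomial (Sidi, 2003, Ch. 1). Those weights also give the constant $\gamma_p$ of Sec. 4.4, but that route needs a second explicit formula to treat $\hat B$. Bulirsch & Stoer (1966) obtain asymptotic upper and lower bounds from extrapolation.

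**Three-level fits.** Fitting two prescribed powers on three grids is established practice in solution verification (Roy, 2003; Lo, 2022). Lo writes the fit as an interpolation problem, as we do. He then solves it in closed form and gives the order of its errors without constants. Our contribution is an argument that obtains both bounds needed by the certificate from one elimination, without weights or closed forms.

## 3 Preliminaries

**The log weight and its expansion.** Fix a source draw. Let $x_K$ be the output of a $K$-step solver of order $p\ge1$, and let $q_K$ be the density of that sampler. With $h=1/K$, the log weight is $g(h)=\log p_{\rm target}(x_K)-\log q_K(x_K)$. Write $g_0$ for its limit and $E_K=|g(h)-g_0|$ for its error. The only property of $g$ that we use is the source paper's hypothesis.

**Assumption 1 (order-$p$ expansion).** There are constants $a$, $b\ne0$, $M\ge0$ and $h_0>0$ such that, for $0<h\le h_0$,
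$$g(h)=g_0+ah^p+bh^{p+1}+r(h),\qquad |r(h)|\le Mh^{p+2}.$$

For a given $h\in(0,h_0]$, put
$$A=ah^p,\qquad B=bh^{p+1},\qquad R=Mh^{p+2}.$$
Halving $h$ multiplies these quantities by $s=2^{-p}$, $t=s/2$ and $u=s/4$, respectively.

**The fit and the certificate.** The fitted terms $\hat A,\hat B$ are defined by
$$\begin{aligned}g(h)-g(h/2)&=(1-s)\hat A+(1-t)\hat B,\\ g(h/2)-g(h/4)&=s(1-s)\hat A+t(1-t)\hat B.\end{aligned}\tag{1}$$
The solution exists and is unique because $1,s,t$ are distinct. The certificate is
$$C_{\rm sc}=|\hat A+\hat B|+|\hat B|.$$

**The constants.** The source paper states its theorem with
$$\Gamma_p=1+\frac{(|2-3s|+2u)(1+u)}{(1-s)(2-s)},\qquad \Gamma_p'=\frac{(4+4u/s)(1+u)}{2-s}=\frac{5(1+u)}{2(1-t)}.\tag{2}$$
Substituting $s=\frac12$ and $s=\frac14$ gives the values listed there: $\Gamma_1=\frac{17}8$, $\Gamma_1'=\frac{15}4$, $\Gamma_2=\frac{355}{168}$ and $\Gamma_2'=\frac{85}{28}$. For every $p\ge1$ we have $\Gamma_p\ge1$. Since $t\le\frac14$ and $u\le\frac18$, we also have $\Gamma_p'\le\frac{15}4$.

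## 4 A Short Proof of Soundness and Tightness

### 4.1 Problem: two errors, and how they control the certificate

Define the error of the estimate and the error of the margin by
$$\varepsilon=g(h)-g_0-(\hat A+\hat B),\qquad \beta=\hat B-B.$$
Then $E_K=|\hat A+\hat B+\varepsilon|$, so the certificate is sound whenever $|\varepsilon|\le|\hat B|=|B+\beta|$. The task is therefore to bound $\varepsilon$ and $\beta$.

### 4.2 One elimination bounds both errors

**Lemma 1 (two error bounds).** Under Assumption 1, $|\beta|\le\Gamma_p'R$ and $|\varepsilon|\le\frac58R$.

*Proof.* Equations (1) say that $g(h/2^j)-s^j\hat A-t^j\hat B$ takes the same value for $j=0,1,2$. At $j=0$ this value is $g_0+\varepsilon$. Substituting the expansion of $g$ gives
$$\varepsilon+s^j(\hat A-A)+t^j\beta=r(h/2^j),\qquad j=0,1,2,\tag{3}$$
where the right side has absolute value at most $u^jR$.

For $j=0,1$, take twice equation $j$ minus $2^{p+1}$ times equation $j+1$. Since $2^{p+1}(s,t,u)=(2,1,\frac12)$, the term $\hat A-A$ cancels. With $\lambda=2^{p+1}-2\ge2$, we are left with
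$$\boxed{\;|\beta-\lambda\varepsilon|\le\tfrac52R,\qquad |t\beta-\lambda\varepsilon|\le\tfrac52uR.\;}\tag{4}$$
The two expressions differ by $(1-t)\beta$. Hence $(1-t)|\beta|\le\frac52(1+u)R$, which is $|\beta|\le\Gamma_p'R$. The second inequality in (4) now gives
$$2|\varepsilon|\le\lambda|\varepsilon|\le\left(t\,\Gamma_p'+\tfrac52u\right)R\le\left(\tfrac14\cdot\tfrac{15}4+\tfrac52\cdot\tfrac18\right)R=\tfrac54R.\qquad\square\tag{5}$$

### 4.3 The theorem and its proof

**Theorem 2 (soundness and tightness; Anonymous, 2027).** Suppose Assumption 1 holds, and let $h\in(0,h_0]$. Then:

(i) $|(\hat A+\hat B)-(g(h)-g_0)|\le\Gamma_pMh^{p+2}$;

(ii) $\big||\hat B|-|b|h^{p+1}\big|\le\Gamma_p'Mh^{p+2}$;

(iii) $C_{\rm sc}\ge E_K$ whenever $h\le h^\star:=|b|/((\Gamma_p+\Gamma_p')M)$, with $h^\star=\infty$ if $M=0$;

(iv) if $a\neq0$, then $C_{\rm sc}/E_K\to1$ as $h\to0$.

*Proof.* (i) The left side is $|\varepsilon|\le\frac58R\le\Gamma_pR$.

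(ii) The left side is at most $|\beta|\le\Gamma_p'R$.

(iii) If $h\le h^\star$, then $|\varepsilon|+|\beta|\le(\Gamma_p+\Gamma_p')R\le|B|$. Thus $|\varepsilon|\le|B|-|\beta|\le|\hat B|$, and $E_K\le|\hat A+\hat B|+|\varepsilon|\le C_{\rm sc}$.

(iv) We have $|C_{\rm sc}-E_K|\le|\varepsilon|+|B|+|\beta|=O(h^{p+1})$, whereas $E_K/h^p\to|a|>0$. $\square$

**Interpretation and scope.** This completes the proof of the source paper's theorem. As in that paper, Assumption 1 is a hypothesis, and the threshold depends on quantities $b$ and $M$ that three solves do not determine.

**Remark 1 (why the first constant improves).** The original proof bounds $r(h)$, $r(h)-r(h/2)$ and $r(h/2)-r(h/4)$ separately, which discards cancellation among them. That step produces the expression $\Gamma_p$. Treating $\varepsilon$ as an unknown in (3) preserves the cancellation, so we need only $\Gamma_p\ge1$.

### 4.4 From the same inequalities to the optimal threshold

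Before its last step, (5) says that $|\varepsilon|\le\gamma_pR$, where
$$\gamma_p=\frac{t\,\Gamma_p'+\frac52u}{\lambda}\le\frac58<\Gamma_p.$$

**Proposition 3 (optimal threshold).** Fix $p$, $b\ne0$, $M>0$ and $h_0$, and set
$$h^\sharp=\frac{|b|}{(\gamma_p+\Gamma_p')M}>h^\star.$$
For $h\in(0,h_0]$, the inequality $C_{\rm sc}\ge E_K$ holds for every function $g$ satisfying Assumption 1 with these parameters if and only if $h\le h^\sharp$.

*Proof idea.* Sufficiency repeats the proof of (iii). For necessity, a remainder that alternates in sign over the three levels attains the bounds on $\varepsilon$ and $\beta$ simultaneously. App. A gives the full proof.

Optimality here refers to the class of functions in Assumption 1. A particular flow may have a larger range of soundness.

## 5 Comparison

**Steps removed.** Table 1 lists the work leading to claims (i) and (ii) in the two proofs.

*Table 1: Steps in the source paper and their counterparts here.*

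| source paper | this proof |
|---|---|
| gap system with two remainder differences (App. B.1) | substitution (3) |
| determinant and inverse matrix (App. B.2) | not needed |
| formulas for $\hat A-A$, $\hat B-B$ and their sum (App. B.3) | not needed |
| bounds on the remainder differences (App. B.4) | one elimination, giving (4) |
| termwise estimates of those formulas (App. B.5) | two triangle inequalities |

**Constants obtained.** Table 2 gives exact values for the two solver orders used in the source paper's experiments.

*Table 2: Original and improved constants. Smaller is better.*

| solver | $\Gamma_p$ | $\gamma_p$ | $\Gamma_p+\Gamma_p'$ | $\gamma_p+\Gamma_p'$ |
|---|---|---|---|---|
| Euler ($p=1$) | $17/8$ | $5/8$ | $47/8$ | $35/8$ |
| Heun ($p=2$) | $355/168$ | $5/56$ | $865/168$ | $25/8$ |

## 6 Conclusion

The guarantees for the three-level certificate all follow from the two inequalities (4), which one elimination extracts from the definition of the fit. They give the original theorem with its original constants, and they determine the best threshold available under its hypothesis.

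## AI use statement

This paper, including its proofs, was produced by an AI system.

## Reproducibility statement

Secs. 3 and 4.1–4.3 contain the entire proof of Theorem 2, and App. A proves Proposition 3. No step relies on computer algebra or numerical experiments.

## References

Anonymous. Convergence of few-step importance weights: A cheap, reference-free certificate. Under review at the *International Conference on Learning Representations (ICLR)*, 2027.

Roland Bulirsch and Josef Stoer. Asymptotic upper and lower bounds for results of extrapolation methods. *Numerische Mathematik*, 8:93–104, 1966.

Sharp Chim Yui Lo. Estimating discretization error with preset orders of accuracy and fractional refinement ratios. *arXiv preprint arXiv:2201.00264*, 2022.

Frank Noé, Simon Olsson, Jonas Köhler, and Hao Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. *Science*, 365(6457), 2019.

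Lewis F. Richardson. The approximate arithmetical solution by finite differences of physical problems involving differential equations, with an application to the stresses in a masonry dam. *Philosophical Transactions of the Royal Society A*, 210:307–357, 1911.

Lewis F. Richardson and J. Arthur Gaunt. The deferred approach to the limit. *Philosophical Transactions of the Royal Society A*, 226:299–361, 1927.

Christopher J. Roy. Grid convergence error analysis for mixed-order numerical schemes. *AIAA Journal*, 41(4):595–604, 2003.

Avram Sidi. *Practical Extrapolation Methods: Theory and Applications*. Cambridge University Press, 2003.

## A Proof of Proposition 3

### A.1 Soundness up to the threshold

If $h\le h^\sharp$, then $|\varepsilon|+|\beta|\le(\gamma_p+\Gamma_p')R\le|B|$. Hence $|\varepsilon|\le|\hat B|$, and so $E_K\le C_{\rm sc}$.

### A.2 A counterexample at every larger step

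Fix $h\in(h^\sharp,h_0]$. Negating $g$ changes neither $C_{\rm sc}$ nor $E_K$, so we may assume $b>0$. Then $0<B<(\gamma_p+\Gamma_p')R$. Set $\rho=\min\{R,\,B/\Gamma_p'\}>0$. Whichever term is the minimum,
$$0\le B-\Gamma_p'\rho<\gamma_p\rho.\tag{6}$$

Let $g(x)=g_0+ax^p+bx^{p+1}+r(x)$, with $a$ to be chosen and
$$r(x)=-\rho\,(x/h)^{p+2}\cos\!\big(\pi\log_2(h/x)\big).$$
Since $\rho\le R$, we have $|r(x)|\le Mx^{p+2}$, so Assumption 1 holds. At the three levels, $r(h/2^j)=-\rho(-u)^j$. The elimination in Lemma 1, applied to (3), therefore gives
$$\beta-\lambda\varepsilon=-\tfrac52\rho,\qquad t\beta-\lambda\varepsilon=\tfrac52u\rho.$$
Thus $\beta=-\Gamma_p'\rho$ and $\varepsilon=-\gamma_p\rho$, for every choice of $a$. By (6),
$$|\hat B|=B-\Gamma_p'\rho<|\varepsilon|.$$

Finally, take $a$ so negative that $\hat A+\hat B=ah^p+B+r(h)-\varepsilon<0$. Then $\hat A+\hat B$ and $\varepsilon$ have the same sign, and
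$$E_K=|\hat A+\hat B|+|\varepsilon|>|\hat A+\hat B|+|\hat B|=C_{\rm sc}.\qquad\square$$
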